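# ON THE WORST-CASE COST OF LOW RANK CHANGES IN THE METHOD OF CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that on a strictly convex quadratic, in exact arithmetic, $k$ conjugate gradient steps reduce the error by a given factor from every starting point. It is shown that Beale's method, begun along an arbitrary direction, obtains the same reduction in
$$2k+\sum_{j=1}^k\lceil\log_2 j\rceil=k\log_2k+O(k)$$
steps. This count is exact for every $k$. There are matrices on which one step fewer gives almost no reduction, even when the direction and the linear term are random.

The exact count, of order $rk\log 2k$, is also found for deflation of $r$ directions, for a penalty term with $r$ linear constraints, and for a rank $r$ change of metric that does not lower the smallest eigenvalue. It does not depend on the dimension, the condition number or the tolerance.

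A bound of the same order is proved for the minimum residual method on symmetric indefinite systems, provided that no eigenvalue enters the spectral gap around zero. For Beale's method and a small fixed tolerance, the logarithm is shown to be necessary already at condition number $2k^4$.

## CHAPTER I
## INTRODUCTION

The conjugate gradient (CG) method adapts to the whole distribution of the eigenvalues of the Hessian. In practice it is often run after a change of low rank. Three such changes appear in Nocedal's thesis [1]: a restart along an arbitrary direction, a metric built from a few quasi-Newton updates, and the penalty term of the method of multipliers. For the first of these the thesis asks whether the modified method still profits from the eigenvalue distribution. We will answer this question for all three.

Two kinds of partial answers are known. Estimates that use an enclosing interval and a few outlying eigenvalues can be carried over by interlacing and related inequalities; this is the usual analysis of deflation and of limited memory preconditioners [4], [5], [6], [7]. For finite termination, Farrell [8] showed that a rank $r$ change multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $r+1$.

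Neither answer applies when fast convergence is due to clusters of positive width, because the change can put new eigenvalues between every two clusters. Counting clusters does not help, since their positions matter [9]. We will see that Farrell's factor $r+1$ is false at every tolerance between 0 and 1, and we will find what replaces it.

Let
$$f(x)=\tfrac12x^TCx+b^Tx,\qquad E(x)=f(x)-f(x^*),\tag{1.1}$$
where $C$ is symmetric and positive definite and $x^*$ is the minimizer. We write $g(x)$ for the gradient and $[a_1,\dots,a_j]$ for a linear span. For a compact set $S\subset\mathbb R\setminus\{0\}$ let
$$\varepsilon_k(S)=\min\Big\{\max_{\lambda\in S}|p(\lambda)|:\ \deg p\le k,\ p(0)=1\Big\}.$$
For a matrix, $\varepsilon_k$ means $\varepsilon_k$ of its spectrum. Greenbaum [10] showed that the classical bound for the CG iterates is attained:
$$\max_{x_0\ne x^*}E(x_k)/E(x_0)=\varepsilon_k(C)^2.\tag{1.2}$$
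All our comparisons are made with this worst case over starting points, and arithmetic is exact throughout.

For an integer $r\ge1$ define $m_1=1$, $N_r(1)=r+1$, and
$$m_{j+1}=\Big\lceil\frac{N_r(j)}{j}\Big\rceil,\qquad N_r(j+1)=N_r(j)+m_{j+1}+r.\tag{1.3}$$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $N_1(k)$ | 2 | 5 | 9 | 13 | 18 | 23 | 28 | 33 |
| $N_2(k)$ | 3 | 8 | 14 | 21 | 29 | 37 | 46 | 55 |
| $N_3(k)$ | 4 | 11 | 20 | 30 | 41 | 53 | 65 | 78 |

Our main result is that a rank $r$ change which does not lower the smallest eigenvalue turns $k$ steps into at most $N_r(k)$, and that no smaller number will do. Chapter II proves the upper bound, with an additional term when the smallest eigenvalue is lowered. Chapter III applies it to Beale's method and to deflation, and Chapter IV proves exactness. Metrics and constrained problems are treated in Chapters V and VI. Chapter VII gives an example with polynomial condition number.

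**Lemma 1.4** Let $h_k=1+\frac12+\dots+\frac1k$. Then
$$k(1+rh_k)\le N_r(k)\le(r+1)kh_k,\qquad N_1(k)=2k+\sum_{j=1}^k\lceil\log_2j\rceil .$$

**Proof:** The numbers $a_j=N_r(j)/j$ satisfy $a_1=r+1$ and
$$a_{j+1}-a_j=\frac{r+\lceil a_j\rceil-a_j}{j+1}.$$
Summation gives the two inequalities.

For $r=1$, suppose the formula holds at $j$ and put $c=\lceil\log_2j\rceil$. Then $a_j=c+2-(2^c-1)/j$. Hence $m_{j+1}=c+1$ if $j<2^c$, and $m_{j+1}=c+2$ if $j=2^c$. In both cases $m_{j+1}=1+\lceil\log_2(j+1)\rceil$, which gives the formula at $j+1$. ///

## CHAPTER II
## GAPS IN THE SPECTRUM

A *gap* of a compact set $S\subset\mathbb R$ is a component of $\mathbb R\setminus S$, bounded or not. A gap of a symmetric matrix is a gap of its spectrum. A *compression* of $C$ is a matrix $Z^TCZ$ with $Z^TZ=I$. We first record the standard consequence of interlacing.

**Lemma 2.1** Let $B$ and $C$ be symmetric. Suppose that $B-C$ has rank at most $r$, or that one matrix is a compression of the other with codimension at most $r$. Then each gap of $C$ contains at most $r$ eigenvalues of $B$.

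**Proof:** Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $C$ and $B$ in increasing order. The inequalities of Weyl and Cauchy put an eigenvalue of $C$ in every interval $[\mu_i,\mu_{i+r}]$. One can take $\lambda_{i+s}$ if $B-C$ has $s$ positive eigenvalues, or if $B$ is a compression of codimension $s$. One can take $\lambda_i$ if $C$ is a compression of $B$. ///

We would like to take a good polynomial for $C$ and give it extra zeros at the new eigenvalues. These factors can be enormous on the upper part of the spectrum, so the old zeros must be repeated. Repeating a zero to offset the other factors is a known device [9], [12]. The next lemma shows that the multiplicities $m_j$ of (1.3) always suffice, wherever the zeros are.

**Lemma 2.2** Let $0<\theta_1\le\dots\le\theta_k$. For each $j$ let $Y_j\subset[\theta_j,\infty)$ have at most $r$ elements. Put
$$p(z)=\prod_{j=1}^k\Big(1-\frac z{\theta_j}\Big),\qquad P(z)=\prod_{j=1}^k\Big[\Big(1-\frac z{\theta_j}\Big)^{m_j}\prod_{\nu\in Y_j}\Big(1-\frac z\nu\Big)\Big].$$
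Then $|P(z)|\le|p(z)|$ for every complex $z$ with $|p(z)|\le1$.

**Proof:** Let $p_j$ and $P_j$ be the products over the first $j$ indices, and write $P_j=p_jQ_j$.

If $|p_j(z)|\le1$, then $|1-z/\theta_i|\le1$ for some $i\le j$. For $\nu\ge\theta_i$ the number $1-z/\nu$ is a convex combination of $1$ and $1-z/\theta_i$. Therefore
$$|p_j(z)|\le1\ \Longrightarrow\ |1-z/\nu|\le1\quad\text{for all }\nu\ge\theta_j.\tag{2.3}$$

We show by induction that $|Q_j|\le1$ wherever $|p_j|\le1$. For $j=1$ this follows from (2.3). Assume it for $j$ and let $e=m_{j+1}-1$. By (1.3),
$$\deg Q_j\le N_r(j)-j\le je .$$
So $Q_j/p_j^{\,e}$ is holomorphic on $\{|p_j|>1\}$ and at infinity, and its modulus is at most 1 on the boundary. The maximum principle, used as in the Bernstein–Walsh lemma [15], gives
$$|Q_j(z)|\le\max\{1,|p_j(z)|\}^e\quad\text{for all }z .$$
Now let $|p_{j+1}(z)|\le1$. Using (2.3) for the index $j+1$,
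$$|Q_{j+1}(z)|\le|Q_j(z)|\,|1-z/\theta_{j+1}|^e\le\max\{|1-z/\theta_{j+1}|,\ |p_{j+1}(z)|\}^e\le1 .$$
The induction holds. ///

**Theorem 2.4** Let $B$ and $C$ be symmetric and positive definite, and let each gap of $C$ contain at most $r$ eigenvalues of $B$. Let $k\ge1$ and $N=N_r(k)$.

(a) If $\lambda_{\min}(B)\ge\lambda_{\min}(C)$, then $\varepsilon_N(B)\le\varepsilon_k(C)$.

(b) If in addition $\lambda_{\max}(B)\le\lambda_{\max}(C)$, then $\varepsilon_{N-r}(B)\le\varepsilon_k(C)$.

(c) If $\chi=\lambda_{\min}(C)/\lambda_{\min}(B)>1$, and $\varepsilon_k(C)\le\varepsilon$ with $0<\varepsilon\le\frac12$, then $\varepsilon_{N'}(B)\le\varepsilon$ for
$$N'=N+rk(1+s),\qquad s=\Big\lceil\frac{\ln(4k\chi)}{\ln(1/\varepsilon)}\Big\rceil .$$

**Proof:** Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $C$. Write a polynomial attaining $\varepsilon_k(C)$ as $\prod_{j=1}^k(1-y_jz)$ with $y_j\in\mathbb C$. Replacing $y_j$ by the nearest point of $[1/\beta,1/\alpha]$ does not increase $|1-y_j\lambda|=\lambda|1/\lambda-y_j|$ for $\lambda\in[\alpha,\beta]$. So the minimum is attained by a polynomial $p$ with zeros $\alpha\le\theta_1\le\dots\le\theta_k\le\beta$.

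Put $\theta_{k+1}=\infty$. Let $Y_j$ be the set of eigenvalues of $B$ in $(\theta_j,\theta_{j+1})$ at which $|p|>\varepsilon_k(C)$. Since $\ln|p|$ is concave on $(\theta_j,\theta_{j+1})$, the points of that interval where $|p|>\varepsilon_k(C)$ form a subinterval. It contains no eigenvalue of $C$, so $Y_j$ has at most $r$ elements.

Let $P$ be the polynomial of Lemma 2.2. Then $P(0)=1$, $\deg P\le N$, and $P$ vanishes on every $Y_j$. On $[\alpha,\theta_1]$ the function $|p|$ decreases. Hence every other eigenvalue $\mu\ge\alpha$ of $B$ satisfies $|p(\mu)|\le\varepsilon_k(C)\le1$, and the lemma gives $|P(\mu)|\le\varepsilon_k(C)$. This proves (a).

On $[\theta_k,\beta]$ the function $|p|$ increases. In case (b) the set $Y_k$ is therefore empty and $\deg P\le N-r$.

In case (c) there remain at most $r$ eigenvalues $\nu<\alpha$. From $\frac12\ge p(\alpha)\ge1-k\alpha/\theta_1$ we get $\theta_1/\nu\le2k\chi$. Let $\tilde p(z)=p(z)/(1-z/\theta_1)$. Where $|p|\le1$ we have $|\tilde p|\le1$, because either the first factor of $p$ has modulus at least 1 or all factors have modulus at most 1. At such points the identity
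$$1-\frac z\nu=\frac{\theta_1}{\nu}\Big[\Big(1-\frac z{\theta_1}\Big)-\Big(1-\frac\nu{\theta_1}\Big)\Big]$$
gives $|(1-z/\nu)\tilde p(z)|\le4k\chi$.

Thus $(1-z/\nu)\tilde p(z)p(z)^s$ has degree $k(1+s)$, equals 1 at zero, vanishes at $\nu$, and has modulus at most 1 where $|p|\le\varepsilon$. Multiply $P$ by one such polynomial for each $\nu$. ///

The extra term in (c) corresponds to the familiar delay caused by small isolated eigenvalues [11].

## CHAPTER III
## RESTARTING

Beale's method [2], which Powell [3] made the basis of a restart procedure, starts along any direction $d_0\ne0$. With exact line searches, $g_j=g(x_j)$ and $y_j=g_{j+1}-g_j$, it continues with
$$d_j=-g_j+\frac{g_j^Ty_{j-1}}{d_{j-1}^Ty_{j-1}}\,d_{j-1}+\frac{g_j^Ty_0}{d_0^Ty_0}\,d_0,$$
the last term being omitted for $j=1$. Nocedal [1, Theorem 3.4] gives an eigenvalue estimate under a hypothesis on the span of the directions, and notes that the hypothesis holds when $d_0$ is the gradient or an eigenvector. We will need no hypothesis on $d_0$.

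We treat $r$ directions at once. Let $D$ have $r$ independent columns. Let $z_0$ minimize $f$ over $x_0+[D]$, and let
$$z_j\ \text{ minimize } f\ \text{ over }\ x_0+[D,g(z_0),\dots,g(z_{j-1})].\tag{3.1}$$
This is the deflated CG method [4], [5]. Beale's directions are conjugate [2], and $[d_0,\dots,d_j]=[d_0,g_1,\dots,g_j]$. So his iterates are $x_{j+1}=z_j$ with $D=d_0$.

The function $\hat f(x)=\min_cf(x+Dc)$ is a quadratic with Hessian
$$\hat C=C-CD(D^TCD)^{-1}D^TC,$$
which vanishes on $[D]$ and is positive definite on $[D]^\perp$. The gradient of $\hat f$ at $x$ is the gradient of $f$ at the minimizing point $x+Dc$. Hence, modulo $[D]$, the points (3.1) are the CG iterates for $\hat f$.

Let $\mu_i$ be the positive eigenvalues of $\hat C$, with orthonormal eigenvectors $v_i$. It follows that
$$2E(z_j)=\min_{\deg q\le j,\ q(0)=1}\ \sum_i\frac{\big(v_i^Tg(z_0)\big)^2}{\mu_i}\,q(\mu_i)^2,\qquad g(z_0)=\hat CC^{-1}g(x_0).\tag{3.2}$$

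**Theorem 3.3** For every positive definite $C$, every $D$ of rank $r$, every $x_0$ and every $k\ge1$,
$$E\big(z_{N_r(k)-r}\big)\le\varepsilon_k(C)^2E(x_0).$$
In particular Beale's method, with any $d_0\neq0$, satisfies $E(x_{N_1(k)})\le\varepsilon_k(C)^2E(x_0)$.

**Proof:** We have $\hat C=C^{1/2}\Pi C^{1/2}$, where $\Pi$ is the orthogonal projector onto $[C^{1/2}D]^\perp$. So the $\mu_i$ are the eigenvalues of the compression of $C$ to that subspace. They lie between the extreme eigenvalues of $C$. Apply Lemma 2.1, Theorem 2.4(b) and (3.2), and use $E(z_0)\le E(x_0)$. ///

For the examples we need two ways of recognizing eigenvalues of $\hat C$.

**Lemma 3.4** An eigenvalue of $C$ with multiplicity greater than $r$ is an eigenvalue of $\hat C$. So is every number $\mu$ outside the spectrum of $C$ at which
$$T(\mu)=D^TC(C-\mu I)^{-1}D$$
is singular.

**Proof:** In the first case there is an eigenvector $v$ orthogonal to $D$. Then $D^TCv=0$ and $\hat Cv=Cv$.

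In the second case let $T(\mu)c=0$ with $c\ne0$, and put $v=(C-\mu I)^{-1}CDc$. Then $v\ne0$, $D^Tv=0$ and $Cv-CDc=\mu v$. Multiplying by $D^T$ gives $c=(D^TCD)^{-1}D^TCv$. Therefore $\hat Cv=\mu v$. ///

## CHAPTER IV
## EXACTNESS OF THE COUNT

We now show that not a single step can be saved in Theorem 3.3. Only the matrix has to be chosen adversely.

Let $X$ be a finite set of nonzero real numbers, which we call nodes. Lagrange's formula gives
$$q(0)=\sum_{\xi\in X}\ell_\xi\,q(\xi)\quad\text{if }\deg q<|X|,\qquad\ell_\xi=\prod_{\zeta\in X,\ \zeta\ne\xi}\Big(1-\frac\xi\zeta\Big)^{-1}.\tag{4.1}$$
In particular $\varepsilon_j(X)\ge1/\sum|\ell_\xi|$ for $j<|X|$.

**Theorem 4.2** Fix $k,r\ge1$ and let $N=N_r(k)$. There is a sequence of positive definite matrices $C_t$, with $\varepsilon_k(C_t)\to0$, for which the following holds. If $x_0=0$ and the entries of $b$ and $D$ are independent standard normal variables, then
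$$E(z_{N-r-1})/E(x_0)\to1\quad\text{in probability.}$$

**Proof:** All limits are for $t\to\infty$ with $k$ and $r$ fixed.

*Part 1: The matrices.* For a large integer $t$ put
$$\rho_1=t,\qquad\rho_j=\rho_{j-1}^{\,2N+2},\qquad w_j=\frac1{t\,\rho_j^{\,j-1}}\qquad(2\le j\le k).$$
Let $C=C_t$ be diagonal. Its first cluster is the eigenvalue 1 with multiplicity $t$. For $2\le j\le k$, its $j$-th cluster consists of the numbers
$$\rho_j(1+lw_j),\qquad l=1,\dots,m_j,$$
each with multiplicity $r+1$. The dimension is $t+O(1)$.

The polynomial $(1-z)\prod_{j=2}^k(1-z/\rho_j)$ vanishes at 1. On the $j$-th cluster its modulus is at most $(2\rho_j)^{j-1}m_jw_j=O(1/t)$. Hence $\varepsilon_k(C_t)\to0$.

*Part 2: The new eigenvalues.* Let $D_j$ consist of the rows of $D$ that belong to cluster $j$. Put $G_j=D_j^TD_j$ and $R_j=\sum_{i>j}G_i$. We may realize all these matrices on one probability space so that $D_2,\dots,D_k$ do not depend on $t$ and $G_1/t\to I$ almost surely. Then, locally uniformly in $z$ away from $0$ and from the poles shown,
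$$T(\rho_1z)\to R_1-\frac1zI,\qquad T(\rho_jz)\to R_j-\frac1{z-1}G_j\quad(2\le j<k).$$

For $j<k$ the matrices $R_j$ and $G_j$ are almost surely positive definite. So the determinant of each limit has $r$ zeros, which are positive for $j=1$ and greater than 1 for $j\ge2$. They are almost surely distinct, since the relevant discriminant is a nonzero polynomial in the entries of $D$.

By Hurwitz's theorem and Lemma 3.4, for each $j<k$ the matrix $\hat C$ has eigenvalues $\nu_{j1},\dots,\nu_{jr}$ such that the ratios $\nu_{jl}/\rho_j$ tend to these zeros. By the same lemma every eigenvalue of $C$ is an eigenvalue of $\hat C$.

*Part 3: The Lagrange coefficients.* Let level $j$ consist of the distinct numbers in cluster $j$ together with, for $j<k$, the numbers $\nu_{jl}$. Let $X$ be the union of the levels. By (1.3), $|X|=N-r$. The following estimates hold almost surely.

At level 1, formula (4.1) gives $\ell_1\to1$ and $\ell_{\nu_{1l}}=O(1/t)$.

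Let $\xi$ be at level $j\ge2$. There are $N_r(j-1)$ nodes at lower levels, and each contributes a factor $O(\rho_{j-1}/\rho_j)$ to $\ell_\xi$. If $\xi$ is in the cluster, the other $m_j-1$ nodes of that cluster contribute $O(1/w_j)$ each. All other factors are bounded. The definition of $m_j$ gives
$$(j-1)(m_j-1)\le N_r(j-1)-1 .$$
Since $t\le\rho_{j-1}$, we obtain
$$\ell_\xi=O\Big(\Big(\frac{\rho_{j-1}}{\rho_j}\Big)^{N_r(j-1)}\big(t\rho_j^{\,j-1}\big)^{m_j-1}\Big)=O\big(\rho_{j-1}^{\,N}/\rho_j\big).\tag{4.3}$$
In particular $\sum|\ell_\xi|\to1$.

*Part 4: The iterates.* Let $q$ attain the minimum in (3.2) for $j=N-r-1$. For $\xi\in X$ choose a corresponding unit eigenvector $v$ of $\hat C$, depending only on $D$, and put
$$\gamma_\xi=v^Tg(z_0)=\xi\,v^TC^{-1}b .$$
Since $C\succeq I$, (3.2) gives $\gamma_\xi^2q(\xi)^2/\xi\le2E(x_0)\le\|b\|^2$. Given $D$, the variable $\gamma_\xi$ is centered normal with standard deviation $\sigma_\xi=\xi\|C^{-1}v\|$. Writing $O_P$ for a bound in probability, we conclude that
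$$q(\xi)=O_P\big(\sqrt{\xi t}/\sigma_\xi\big).$$

The identity $\hat CC^{-1}\hat C=\hat C$ gives $v^TC^{-1}v=1/\xi$, and so $\sigma_\xi\ge1$. At level $j\ge2$ it follows from (4.3) that
$$\ell_\xi q(\xi)=O_P\big(\rho_{j-1}^{\,N}\,\rho_j^{-1/2}\,t^{1/2}\big)=O_P\big(\rho_{j-1}^{-1/2}\big).$$
For $\xi=\nu_{1l}$ we use $v^TC^{-1}v\le\|C^{-1}v\|^2+1/\rho_2$. This gives $\sigma_\xi^2\ge\xi/2$ for large $t$, and hence $\ell_\xi q(\xi)=O_P(t^{-1/2})$.

Since $\deg q<|X|$ and $q(0)=1$, formula (4.1) now shows that $q(1)\to1$ in probability.

Finally let $W=\ker(C-I)\cap[D]^\perp$, which has dimension at least $t-r$. For $v\in W$ we have $\hat Cv=v$ and $v^Tg(z_0)=v^Tb$. If $b_W$ is the orthogonal projection of $b$ on $W$, then (3.2) gives
$$1\ge\frac{E(z_{N-r-1})}{E(x_0)}\ge q(1)^2\,\frac{\|b_W\|^2}{\|b\|^2}.$$
The space $W$ is independent of $b$ and has bounded codimension, so the right side tends to 1 in probability. ///

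For $r=1$ this says that, with probability tending to one, Beale's method makes almost no progress during $N_1(k)-1$ steps. By Theorem 3.3 it removes almost all of the error in the next step.

Theorem 2.4(a) is also exact.

**Corollary 4.4** For all $k,r\ge1$ and $\eta\in(0,1)$ there are a positive definite $C$ and a matrix $A$ with $r$ columns such that, for all sufficiently large $c$,
$$\varepsilon_k(C)\le\eta,\qquad\varepsilon_{N_r(k)-1}(C+cAA^T)\ge1-\eta .$$

**Proof:** In the preceding proof fix $t$ and $D$ so that $\varepsilon_k(C)\le\eta$ and $\sum|\ell_\xi|<1+\eta$. Choose $A$ with $[A]=[C^{1/2}D]$ and $A^TA=\operatorname{diag}(1,\dots,r)$.

As $c\to\infty$, the matrix $C+cAA^T$ has $r$ eigenvalues $cl+O(1)$, $l=1,\dots,r$. The others tend to the eigenvalues of the compression of $C$ to $[A]^\perp$, which include $X$. Take as nodes the $r$ large eigenvalues and one eigenvalue tending to each point of $X$. There are $N_r(k)$ nodes. The coefficients (4.1) of the large nodes tend to zero, and the others tend to the former $\ell_\xi$. So the sum of their moduli is eventually less than $1+\eta$. ///

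## CHAPTER V
## CONJUGATE GRADIENT WITH A LOW RANK METRIC

The CG method with a fixed positive definite metric $H$ is the ordinary method in other variables [1, Chapter II]. Its worst reduction of $E$ in $k$ steps is $\varepsilon_k(HC)^2$. The next theorem bounds both the loss and the gain from a metric stored in $r$ vectors.

**Theorem 5.1** Let $C$ and $H$ be symmetric and positive definite, with $\operatorname{rank}(H-I)\le r$. Let $N=N_r(k)$.

(a) If $\lambda_{\min}(HC)\ge\lambda_{\min}(C)$, then $\varepsilon_N(HC)\le\varepsilon_k(C)$.

(b) If $\lambda_{\min}(HC)\le\lambda_{\min}(C)$, then $\varepsilon_N(C)\le\varepsilon_k(HC)$.

For every $k$ and $r$, both statements become false when $N$ is replaced by $N-1$.

**Proof:** The matrix $HC$ is similar to $C^{1/2}HC^{1/2}$, which differs from $C$ by rank at most $r$. Apply Lemma 2.1 and Theorem 2.4(a), once in each order.

Now take $C$ and $B=C+cAA^T$ from Corollary 4.4, with $\eta<\frac12$. The metric $H=C^{-1/2}BC^{-1/2}\succeq I$ makes $HC$ similar to $B$, so (a) is exact. For the quadratic with Hessian $B$, the metric $H=B^{-1/2}CB^{-1/2}\preceq I$ makes $HB$ similar to $C$, so (b) is exact. ///

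When the condition on the smallest eigenvalue fails, Theorem 2.4(c) applies. For quasi-Newton metrics the condition in (a) follows from an eigenvalue property observed by Fletcher [13].

**Corollary 5.2** Assume $\lambda_{\min}(C)\le1$. Let $H$ be obtained from $I$ by $m\ge1$ updates, each a convex combination of the BFGS and DFP updates, using arbitrary pairs $(s,Cs)$ with $s\neq0$. Then $\varepsilon_{N_{2m}(k)}(HC)\le\varepsilon_k(C)$ for all $k$.

**Proof:** Each update has rank at most 2. Put $M=C^{1/2}HC^{1/2}$, and let $v$ be the unit vector along $C^{1/2}s$. The BFGS update replaces $M$ by $(I-vv^T)M(I-vv^T)+vv^T$, and the DFP update does the same to $M^{-1}$. Since $\lambda_{\min}(C)\le1$, both preserve the inequality $M\succeq\lambda_{\min}(C)I$, and so do their convex combinations. Theorem 5.1(a) applies. ///

## CHAPTER VI
## AN APPLICATION TO CONSTRAINED PROBLEMS

Consider minimizing (1.1) subject to $r$ linear constraints $A^Tx=a$.

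### A. The Method of Multipliers

Each primal step minimizes a quadratic with Hessian $C+cAA^T$, where $c\ge0$ is the penalty parameter. Lemma 2.1, Theorem 2.4(a) and Corollary 4.4 give the following.

**Corollary 6.1** For every $A$ with $r$ columns and every $c\ge0$, $N_r(k)$ steps of the CG method multiply the error in the value of the primal subproblem by at most $\varepsilon_k(C)^2$. No smaller number of steps does so for all $C$, $A$ and $c$.

### B. Indefinite Systems

One may instead solve the optimality conditions, whose matrix $K$ is symmetric and indefinite. The minimum residual method multiplies the norm of the residual by at most $\varepsilon_k(K)$ in $k$ steps. Adding or deleting $r$ constraints, or changing $C$ by rank $r$, gives a matrix $K'$ covered by Lemma 2.1. The implication (2.3) fails when there are zeros of both signs, but the order of the bound survives.

**Theorem 6.2** There is an absolute constant $c$ with the following property. Let $K$ and $K'$ be symmetric and nonsingular. Suppose that each gap of $K$ contains at most $r$ eigenvalues of $K'$, where $r\ge1$, and that the gap containing zero contains none. Then
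$$\varepsilon_N(K')\le\varepsilon_k(K)\quad\text{for all }N\ge c\,rk\ln2k .$$

The order cannot be improved, by Corollary 4.4. The proof follows the comparison of Green functions used by Christiansen, Simon and Zinchenko [14] for residual polynomials, and Lemma 6.3 collects facts from that theory. The additional ingredient is Lemma 6.4, which is uniform in the geometry of the set. For the potential theory see [15].

**Lemma 6.3** Let $S\subset\mathbb R\setminus\{0\}$ be compact with $0<\varepsilon=\varepsilon_n(S)<1$. Let the real polynomial $p$, of degree $d$, attain this value. Then $d\ge\max\{1,n-1\}$. The complex preimage $F=p^{-1}([-\varepsilon,\varepsilon])$ is a union of $d$ real intervals, called bands, each mapped monotonically onto $[-\varepsilon,\varepsilon]$. Each gap of $S$ meets the interior of at most one band, and the gap containing zero meets none.

**Proof:** By the characterization of best uniform approximations, there is a nonzero measure on at most $n+1$ extremal points of $p$ in $S$ that has the sign of $p$ and annihilates $z,\dots,z^n$. It must have exactly $n+1$ nodes, and its weights must be a positive multiple of the coefficients (4.1). Hence $p=\varepsilon$ at the nodes adjacent to zero, and the signs alternate as one moves outward.

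The nodes cut the line into $n+2$ intervals. Across at least $n-1$ of them $p$ changes sign, and across $n$ of them if all nodes have the same sign. For $|y|<\varepsilon$ the equation $p=y$ has an odd number of roots in each such interval, hence exactly one. At most one root remains. It is real, and by parity it lies in an unbounded interval.

Thus all roots are real and simple, no interval holds two, and the interval containing zero holds none. As $y$ varies the roots cannot cross a node, and they sweep out the bands. ///

Let $u$ be $d$ times the Green function of the complement of $F$ with pole at infinity. The standard formulas for a polynomial preimage give
$$u(z)=\int\ln|z-t|\,d\omega(t)+\text{const},\qquad u(0)=\operatorname{arccosh}(1/\varepsilon),$$
where $\omega$ has no atoms and gives mass 1 to each band. Let $G$ be the Green function of the same domain, on the Riemann sphere, with pole at zero.

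**Lemma 6.4** There is an absolute constant $c_1$ such that $G(\nu)\le c_1u(0)/m$ whenever $\nu$ is real and $m=\omega([-|\nu|,|\nu|])>0$.

**Proof:** By scaling assume $|\nu|=1$. Here $\mathrm i$ is the imaginary unit and $\lesssim$ hides an absolute constant.

The function $G(1/y)$ is the Green function of the real set $1/F$ with pole at infinity. It is a logarithmic potential of a positive measure on the real axis, plus a constant, so it increases with $|\operatorname{Im}y|$. Harnack's inequality in a half plane then gives $G(\nu)\lesssim G(\mathrm i)$. Also
$$u(\mathrm i)\ge u(\mathrm i)-u(0)=\int\ln|1-\mathrm i/t|\,d\omega(t)\ge\tfrac12m\ln2.\tag{6.5}$$

Let $V(z)=\frac1m\int_{[-1,1]}\ln|z-t|\,d\omega(t)$. For real $x$ with $|x|\le2$, Harnack's inequality gives an absolute constant $c_2$ with
$$-mV(x)\le\int\ln\frac{|x+\mathrm i-t|}{|x-t|}\,d\omega(t)=u(x+\mathrm i)-u(x)\le c_2u(\mathrm i).$$
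For real $|x|\ge2$ we have $V(x)\ge\ln(|x|-1)\ge\ln|x-\mathrm i|-\ln3$. Hence
$$\Phi(z)=V(z)-\ln|z-\mathrm i|+\ln3+c_2u(\mathrm i)/m$$
is nonnegative on the real axis. Outside $F$, including at infinity, it is harmonic except for a logarithmic pole at $\mathrm i$. So it dominates the Green function $\Gamma$ with pole at $\mathrm i$.

On the circle $|z-\mathrm i|=\frac12$, (6.5) and Harnack's inequality now give
$$\Gamma(z)\le\Phi(z)\lesssim u(\mathrm i)/m\lesssim u(z)/m .$$
By the maximum principle $\Gamma\lesssim u/m$ also holds outside the circle. By symmetry of the Green function, $G(\mathrm i)=\Gamma(0)\lesssim u(0)/m$. ///

**Proof of Theorem 6.2:** The case $\varepsilon_k(K)=1$ is trivial. If $\varepsilon_k(K)=0$, then $K$ has at most $k$ distinct eigenvalues and $K'$ has at most $(r+1)k$, so the result holds.

Otherwise apply Lemma 6.3 to the spectrum of $K$ with $n=k$, obtaining $F,d,u,\omega$ and $G$. Let $S'$ be the union of $F$ and the spectrum of $K'$. For $N\ge2$ we have $0<\varepsilon_N(S')<1$. Apply the lemma to $S'$ with $n=N$, obtaining $F'\supset F$ and $d',u',\omega'$.

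The function $(d'/d)u-u'$ is continuous on the sphere and vanishes on $F$. Outside $F$ it is superharmonic with Riesz measure $\omega'$. Therefore
$$\frac{d'}d\,u(0)-u'(0)=\int_{\mathbb R\setminus F}G\,d\omega'.\tag{6.6}$$

The gap of $F$ containing zero is a gap of $S'$, so its $\omega'$-mass is zero. Every other gap of $F$ lies in a gap of $K$. It is therefore divided into at most $r+1$ gaps of $S'$, and its $\omega'$-mass is at most $r+1$.

There are at most $k$ such gaps on each side of zero, and the $j$-th is separated from zero by at least $j$ bands. By Lemma 6.4, $G\le c_1u(0)/j$ on it. Since $d\le k$ and $d'\ge N-1$, (6.6) gives
$$u'(0)\ge u(0)\Big[\frac{N-1}k-2c_1(r+1)h_k\Big].$$
For a suitable absolute $c$ the bracket is at least 1 when $N\ge c\,rk\ln2k$. Then $\varepsilon_N(K')\le\varepsilon_N(S')\le\varepsilon_k(K)$. ///

## CHAPTER VII
## AN EXAMPLE WITH POLYNOMIAL CONDITION NUMBER

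The matrices of Chapter IV have very large condition numbers. We close by showing that the logarithm does not depend on this. The eigenvalues will cluster at $1,2^4,\dots,k^4$. The clusters are still exponentially narrow, and we make no claim about floating point computation.

**Theorem 7.1** There is an absolute constant $c_0>0$ with the following property. For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for every $k\ge2$, one can find $C$, $d_0$ and $x_0\ne x^*$ with
$$\operatorname{cond}(C)\le2k^4,\qquad\varepsilon_k(C)\le\varepsilon,$$
for which Beale's iterates satisfy $E(x_j)\ge c_0E(x_0)$ for all $j\le c\,k\ln k$.

**Proof:** Let $J$ be a sufficiently large integer, depending only on $\varepsilon$.

*Part 1: The construction.* For $\tau\in\{1,\frac32,2,\dots,k\}$ put
$$U(\tau)=\prod_{j=1}^{k}{}'\,\Big|1-\frac{\tau^4}{j^4}\Big|,\qquad W(\tau)=\prod_{j=1}^{k-1}{}'\,\Big|1-\frac{\tau^4}{(j+\frac12)^4}\Big|,$$
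where the prime means that a vanishing factor is omitted. Extending these products to infinity only decreases them. We have
$$\prod_{j\ge1}\Big(1-\frac{\tau^4}{j^4}\Big)=\frac{\sin\pi\tau\,\sinh\pi\tau}{\pi^2\tau^2},\qquad\prod_{j\ge1}\Big(1-\frac{\tau^4}{(j+\frac12)^4}\Big)=\frac{\cos\pi\tau\,\cosh\pi\tau}{1-16\tau^4}.$$
Differentiating where a factor is omitted, we obtain an absolute $c_3>0$ with
$$U(\tau),\ W(\tau)\ge c_3\tau^{-4}e^{\pi\tau}.\tag{7.2}$$
The first formula also gives $U(\tau)\ge1$ when $\tau$ is not an integer.

Let $L_j=1+\lfloor\log_Jj\rfloor$ and $w_j=\varepsilon/(2L_jU(j))$. Let $C$ have the eigenvalues
$$j^4(1+lw_j),\qquad1\le j\le k,\quad0\le l<L_j,$$
each with multiplicity 2. We call $j^4$ the center and $l$ the layer of such a number. Layer $l$ occurs at the centers with $J^l\le j\le k$. The displacement $lw_j$ is zero for $j<J$, and by (7.2) it is at most $e^{-2j}$ for $j\ge J$. In particular $\operatorname{cond}(C)\le2k^4$.

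By interlacing, the coefficients $\alpha_j$ in
$$\frac{\prod_{j=1}^{k-1}\big((j+\frac12)^4-\mu\big)}{\prod_{j=1}^k(j^4-\mu)}=\sum_{j=1}^k\frac{\alpha_j}{j^4-\mu}$$
are positive. Let $d_0=\sum_j\sqrt{\alpha_j}\,j^{-2}e_j$, where $e_j$ is a unit eigenvector for $j^4$. Then $T(\mu)$ is the function just displayed.

By Lemma 3.4, the spectrum of $\hat C$ contains the set $X$ formed by the eigenvalues of $C$ and the numbers $(j+\frac12)^4$, $1\le j<k$. The latter are their own centers. Since $\ln k!\ge k\ln k-k+1$,
$$|X|=k-1+\sum_jL_j>\frac{k\ln k}{\ln J}.\tag{7.3}$$

*Part 2: Replacing nodes by their centers.* Let the nodes $\xi,\zeta$ have distinct centers $\tau^4,s^4$ and displacements $\delta_\xi,\delta_\zeta$. The ratio of $1-\xi/\zeta$ to $1-\tau^4/s^4$ differs from 1 by at most
$$(\delta_\xi+\delta_\zeta)\frac{\tau^4}{|s^4-\tau^4|}.$$
The fraction is at most $\tau/|s-\tau|\le3s$, and at most $2\tau^4/s^4$ when $s>2\tau$. At most $s$ nodes have center $s^4$. So the sum of these errors over $\zeta$ is at most
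$$O(\tau^3)\,\delta_\xi+\sum_{j\ge J}3j^2e^{-2j}\le\tfrac12 .$$
Thus, for fixed $\xi$, any product of such factors is within a factor 2 of the same product formed with centers.

Apply this to $p(z)=\prod_{j\le k}(1-z/j^4)$. At the eigenvalue $j^4(1+lw_j)$ we get $|p|\le2lw_jU(j)\le\varepsilon$. Hence $\varepsilon_k(C)\le\varepsilon$.

*Part 3: The Lagrange coefficients.* Fix $\xi\in X$ with center $\tau^4$. We bound $1/|\ell_\xi|$ from below, first considering the nodes with other centers and replacing them as in Part 2. Layer 0 contributes $U(\tau)$, and the half-integer centers contribute $W(\tau)$.

Consider a layer $l\ge1$ and put $a=J^l$. If $a\le\tau$, its contribution is
$$\frac{U(\tau)}{\prod_{j<a}(\tau^4/j^4-1)}\ge U(\tau)e^{-\psi(a)},\qquad\psi(a)=4a\Big(1+\ln\frac\tau a\Big).$$
If $a>\tau$, then $a-\frac12\ge\tau$. The function $-\ln(1-\tau^4/s^4)$ is convex for $s>\tau$, so its sum over the integers $s\ge a$ is at most its integral from $a-\frac12$. Integrating the power series, we find that the contribution is at least
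$$e^{-\psi(a)},\qquad\psi(a)=\tau\Big(\frac{\tau}{a-\frac12}\Big)^3 .$$

In both cases $\psi(a)\le4\tau$. At most one power of $J$ lies in $(\tau/\sqrt J,\tau\sqrt J)$, and the sum of $\psi$ over the other powers is $O(\tau\ln J/\sqrt J)$. So $\sum_{l\ge1}\psi(J^l)\le5\tau$.

It remains to account for the additional factors $U(\tau)$ and for nodes with the same center as $\xi$. If $\tau$ is not an integer, these factors are at least 1 and there are no such nodes. If $\tau=j$, there are $L_j-1$ additional factors $U(j)$. There are also $L_j-1$ other nodes with the same center, each contributing at least $w_j/2$. Together they give at least
$$\Big(\frac{\varepsilon}{4L_j}\Big)^{L_j-1}\ge e^{-j/4},$$
where we use that $J$ is large and that $L_j=1$ for $j<J$.

Since $2\pi-5-\frac14>1$, (7.2) now gives
$$\frac1{|\ell_\xi|}\ge\tfrac12U(\tau)W(\tau)e^{-5\tau-\tau/4}\ge\tfrac12c_3^2\,\tau^{-8}e^{\tau}.$$
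At most $\tau$ nodes have center $\tau^4$. Therefore $\Lambda=\sum_\xi|\ell_\xi|$ is bounded by an absolute constant $\Lambda_0$.

*Part 4: The starting point.* Let $v_\xi$ be a unit eigenvector of $\hat C$ for $\xi$. Choose $x_0$ so that
$$g(x_0)=\sum_{\xi\in X}\sqrt{\xi|\ell_\xi|}\;v_\xi .$$
This vector is orthogonal to $d_0$, so $z_0=x_0$ and $2E(x_0)=\Lambda$. If $q(0)=1$ and $\deg q<|X|$, then (4.1) and the Cauchy–Schwarz inequality give $\sum|\ell_\xi|q(\xi)^2\ge1/\Lambda$. By (3.2),
$$E(z_j)\ge\Lambda^{-2}E(x_0)\quad\text{for }j<|X|.$$
In view of (7.3), the theorem holds with $c_0=\Lambda_0^{-2}$ and $c=1/\ln J$. ///
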